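# DIVERGENCE OF THE MINIMAX RISK OF $l_1$-PENALIZED ROBUST ESTIMATORS AT THE PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

The LASSO, $l_1$-penalized least absolute deviation (LAD) and $l_1$-penalized Huber regression all lose bounded worst-case risk on the Donoho–Tanner curve. We determine how fast their risks diverge there and which estimator is ahead. For every continuous error distribution, with no moment condition, one scalar relation governs the divergence for LAD and Huber regression. It is attained by a penalty level that does not depend on the error distribution, and no even convex Lipschitz loss improves on it. When the variance is finite, the three risks agree to first order, and we find their differences. For power tails of index $\nu>2$, $l_1$-LAD is the best of the three near the boundary if $\nu<4$ and the worst if $\nu\ge4$. The results rest on an exact formula for the minimax risk, which also shows that the published formula for $l_1$-LAD under normal errors is a strict upper bound.

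*MSC2020 subject classifications.* Primary 62J07; secondary 62C20, 62F35.

*Key words and phrases.* Critical exponent, heavy tails, least absolute deviation, minimax, phase transition.

## 1. Introduction.

1.1. *Motivation.* Suppose that we observe

$$\mathbf y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon ,\tag{1.1}$$

where $\mathbf X$ is an $n\times p$ Gaussian matrix, $n/p\to\delta$, and at most a fraction $\epsilon$ of the entries of $\boldsymbol\beta_0$ are nonzero. The minimax risk of an $l_1$-penalized method is its limiting mean square error, maximized over such signals and then minimized over the penalty level. For the LASSO it is finite exactly when $\delta$ exceeds the Donoho–Tanner value $\delta_c=\delta_c(\epsilon)$ [8, 10]. If the errors have second moment $\sigma_0^2$, it equals

$$M_{\rm LASSO}=\frac{\delta\sigma_0^2}{\Delta},\qquad \Delta=\frac{\delta}{\delta_c}-1 .\tag{1.2}$$

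Huang [13] found the same boundary for $l_1$-LAD and $l_1$-Huber regression. That paper also observed numerically that, under Laplace errors, the LASSO overtakes $l_1$-LAD when $\delta$ is small.

The location of the boundary therefore reveals nothing about the loss or the errors. We ask whether the behavior of the risk at the boundary does. What replaces the pole in (1.2) for a robust loss? Does least squares always win when observations are this scarce?

We show that the minimax risk $\delta\sigma^2$ of either robust method satisfies

$$\mathbb E\min\Big\{\frac{W^2}{\sigma^2},\,2\log\frac1\Delta\Big\}\sim\Delta\qquad(\Delta\downarrow0),\tag{1.3}$$

where $W$ is a generic error. The best even convex Lipschitz loss, chosen with knowledge of $\Delta$ and of the error distribution, obeys the same relation. For tails of index $\nu<2$, the critical exponent is $2/\nu$, with a logarithmic correction.

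For finite variance, (1.3) agrees with (1.2) to first order, and the next term decides the comparison. We prove that

$$M_{\rm LAD}-M_{\rm LASSO}\longrightarrow\delta_c\Big(\frac{\sigma_0^2}{\alpha_c^2}-\frac{K}{8\sigma_0^2}\Big),\qquad K=\lim_{t\to\infty}\frac{t^4\,\mathbb P(|W|>t)}{\log t},\tag{1.4}$$

whenever $K\in[0,\infty]$ exists. Here $\alpha_c$ is the minimax soft threshold. Thus LAD loses only a bounded amount under light tails, and gains an unbounded amount under Student errors with three degrees of freedom.

1.2. *Related work.* The limiting risk of robust regression at fixed $\delta$ was obtained in [9, 11] without a penalty and in [3, 13, 15] with one. Bellec and Koriyama [2] proved solvability of the limiting equations for Lipschitz losses without moment conditions. The reversal between LAD and least squares was discovered in [11], and [1] optimized the loss for log-concave errors. Critical exponents for squared loss were studied by statistical physics methods in [14].

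Without a penalty, LAD is equivalent to basis pursuit with the error vector as the signal [5]. Two results on extreme undersampling are thereby related to ours. The minimax risk of basis pursuit over weak $l_\nu$ balls [7] has the same form as (3.2) below. Second and fourth moments appear in the comparison of sparse and least squares decoders in [12]. Neither paper involves a second, sparse signal to be chosen adversarially, or a lower bound over losses.

To our knowledge, the law (1.3) for general errors, its optimality over losses, the second-order comparisons and the exact minimax formula are new.

## 2. Worst-case risk of $l_1$-penalized robust estimators.

2.1. *Estimators and assumptions.* Let $\mathcal L$ be the class of even convex Lipschitz functions $\rho$ that vanish only at $0$. We normalize the Lipschitz constant to be $1$, which only rescales the penalty. For $\lambda>0$, let

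$$\hat{\boldsymbol\beta}\in\operatorname*{argmin}_{\boldsymbol\beta}\Big\{\sum_{i=1}^n\rho(y_i-\mathbf x_i^T\boldsymbol\beta)+\lambda\|\boldsymbol\beta\|_1\Big\}.$$

Our main examples are $\rho_\gamma(x)=\max_{|z|\le1}(zx-\gamma z^2/2)$ with $\gamma\ge0$. The loss $\rho_0$ is LAD. For $\gamma>0$, $\rho_\gamma$ is Huber's loss with parameter $\gamma$, divided by $\gamma$. Throughout, $\epsilon\in(0,1)$ is fixed and the following conditions hold.

ASSUMPTION 1. The entries of $\mathbf X$ are i.i.d. $N(0,1/n)$, and $n/p\to\delta$.

ASSUMPTION 2. The entries of $\boldsymbol\beta_0$ are i.i.d. copies of $B$, where $\mathbb P(B\neq0)\le\epsilon$ and $0<\mathbb EB^2<\infty$.

ASSUMPTION 3. The errors are i.i.d. copies of $W$, whose law has no atoms. The arrays $\mathbf X$, $\boldsymbol\beta_0$ and $\boldsymbol\varepsilon$ are independent.

Let $Z$ be an independent standard normal variable with density $\phi$ and distribution function $\Phi$. For soft thresholding $\eta(x;\alpha)=\operatorname{sign}(x)(|x|-\alpha)_+$, put

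$$r(\alpha,\mu)=\mathbb E\{\eta(\mu+Z;\alpha)-\mu\}^2,\qquad q(\alpha,\mu)=\mathbb P(|\mu+Z|>\alpha).$$

We use the following standard facts (cf. [6]):

$$r(\alpha,\mu)=2q(\alpha,\mu)-1+\mathbb E\min\{(\mu+Z)^2,\alpha^2\},\tag{2.1}$$

$$r(\alpha,\mu)=r(\alpha,0)+\int_0^{|\mu|}2y\{1-q(\alpha,y)\}\,dy,\tag{2.2}$$

$$\Phi(-1)\min(|\mu|,1+\alpha)^2\le r(\alpha,\mu)\le\min\{r(\alpha,0)+\mu^2,\,1+\alpha^2\}.\tag{2.3}$$

For $\mu\geq 0$, the lower bound comes from the event $Z\le-1$. Also $r(\alpha,0)\sim4\phi(\alpha)/\alpha^3$ as $\alpha\to\infty$.

When the nonzero coefficients are infinitely large, the averages of $r$ and $q$ become

$$m(\alpha)=\epsilon(1+\alpha^2)+(1-\epsilon)r(\alpha,0),\qquad d(\alpha)=\epsilon+(1-\epsilon)q(\alpha,0).$$

Differentiation gives

$$m-d=\alpha m'/2,\qquad m''=2d.\tag{2.4}$$

The minimizer of $m$ is $\alpha_c>0$, and $\delta_c=m(\alpha_c)=d(\alpha_c)\in(\epsilon,1)$.

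2.2. *Fixed-point equations.* Let $\psi_a(z)=z-\operatorname{argmin}_x\{a\rho(x)+(x-z)^2/2\}$. This function is odd, nondecreasing and 1-Lipschitz, and $\psi_a(z)/a\in\partial\rho(z-\psi_a(z))$. The next result is due to [2, 15]. Since the version in [13] assumes a finite error variance, Appendix D gives a proof under our assumptions.

PROPOSITION 2.1. *For $\rho\in\mathcal L$ and $\lambda>0$, there are positive $\sigma,a,\tau,\alpha$ such that, with $\omega=\mathbb E\psi_a'(W+\sigma Z)$,*

$$\begin{aligned}\delta\sigma^2&=\tau^2\,\mathbb Er(\alpha,B/\tau),&\qquad \delta\omega&=\mathbb Eq(\alpha,B/\tau),\\ \tau^2\omega^2&=\mathbb E\psi_a(W+\sigma Z)^2,&\lambda a&=\alpha\tau\omega.\end{aligned}\tag{2.5}$$

*For any such solution, $p^{-1}\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2\to\delta\sigma^2$ in probability.*

Let $M_\rho(\lambda)$ be the supremum of $\delta\sigma^2$ over the laws of $B$ allowed by Assumption 2. Define

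$$M_\gamma(\lambda)=M_{\rho_\gamma}(\lambda),\qquad M_\gamma=\inf_{\lambda>0}M_\gamma(\lambda),\qquad M_{\rm cvx}=\inf_{\rho\in\mathcal L}\,\inf_{\lambda>0}M_\rho(\lambda).$$

In particular, $M_{\rm LAD}=M_0$.

2.3. *Least favorable signal and minimax risk.* Fix $\gamma\ge0$. For $\sigma>0$ and $c>\gamma/\sigma$, set $Y=W/\sigma+Z$ and

$$P=\mathbb P(|Y|\le c),\qquad Q=\mathbb E\min(Y^2,c^2),\qquad k=1-\frac{\gamma}{c\sigma},$$

$$\omega=kP,\qquad I=\frac{P^2}{Q},\qquad b=\frac{\sqrt Q}{c}.$$

For $\rho_\gamma$ and $a=c\sigma-\gamma$, the variable $\psi_a(W+\sigma Z)/a$ is $Y/c$ clipped to $[-1,1]$. Hence (2.5) becomes $\sigma^2/\tau^2=I$ together with

$$\delta\omega=\mathbb Eq(\alpha,B/\tau),\qquad\delta I=\mathbb Er(\alpha,B/\tau),\qquad\lambda=\alpha b.\tag{2.6}$$

Call $(\sigma,c)$ *feasible* if some $\alpha>0$ satisfies

$$\delta\omega=d(\alpha),\qquad\delta I\ge m(\alpha).\tag{2.7}$$

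THEOREM 2.1. *Let $\gamma\ge0$ and $\delta>\delta_c$.*

(i) *If (2.7) holds, then $M_\gamma(\alpha b)\le\delta\sigma^2$.*

(ii) *$M_\gamma(\lambda)$ is finite if and only if the system*

$$\delta\omega=d(\alpha),\qquad\delta I=m(\alpha),\qquad\lambda=\alpha b\tag{2.8}$$

*has a solution $(\sigma,c,\alpha)$. In that case $M_\gamma(\lambda)=\delta\sigma^2$, and this value is approached when a fraction $\epsilon$ of the coefficients tends to infinity.*

(iii) *$M_\gamma=\delta\inf\{\sigma^2:(\sigma,c)\text{ is feasible for some }c\}<\infty$.*

COROLLARY 2.1. *Let $W\sim N(0,\sigma_0^2)$ and $F(x)=\mathbb E\min(Z^2,x^2)/\{2\Phi(x)-1\}^2$. For $\delta>\delta_c$,*

$$M_{\rm LAD}=\inf_\alpha\frac{\sigma_0^2F(x_\alpha)m(\alpha)}{1-F(x_\alpha)m(\alpha)/\delta},\qquad2\Phi(x_\alpha)-1=\frac{d(\alpha)}\delta,\tag{2.9}$$

*where $\alpha>0$ ranges over the values for which $x_\alpha$ exists and the denominator is positive. The infimum is strictly smaller than the value at $\alpha_c$.*

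Proposition 3.1 of [13] states the value at $\alpha_c$ as the minimax risk. By Theorem 2.1, that value is the exact worst-case risk for one penalty level, but this level is not the best one. For $\epsilon=0.1$, $\delta=0.5$ and $\sigma_0=1$, the ratio in (2.9) is about $1.39$ at $\alpha_c\approx1.14$ and about $1.28$ at $\alpha=1$.

## 3. Minimax risk near the phase transition.

In this section $\epsilon$, $\gamma$ and the law of $W$ are fixed, and $\Delta\downarrow0$. Write

$$\ell=\sqrt{2\log(1/\Delta)},\qquad T(\sigma)=\mathbb E\min(W^2/\sigma^2,\ell^2).$$

The function $T$ is continuous and decreases strictly from $\ell^2$ to $0$.

3.1. *Rate of divergence.*

THEOREM 3.1. *Let $\gamma\ge0$, and let $M$ be any one of the three quantities*

$$M_{\rm cvx}\le M_\gamma\le M_\gamma(\alpha_c/\ell).$$

*Then*

$$T\big(\sqrt{M/\delta}\big)\sim\Delta.\tag{3.1}$$

The loss in $M_{\rm cvx}$ may depend on $\Delta$ and on the error distribution. In contrast, $l_1$-LAD with $\lambda=\alpha_c/\ell$ uses no information about the errors, not even their scale.

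COROLLARY 3.1. *Let $M$ be as in Theorem 3.1. If $\sigma_0^2=\mathbb EW^2<\infty$, then $M\sim\delta_c\sigma_0^2/\Delta$. If $\mathbb P(|W|>t)\sim Ct^{-\nu}$ with $C>0$, then*

$$M\sim\begin{cases}\delta_c\Big\{\dfrac{2C}{(2-\nu)\Delta}\Big\}^{2/\nu}\Big(2\log\dfrac1\Delta\Big)^{2/\nu-1},&0<\nu<2,\\[2ex]\dfrac{\delta_cC}{\Delta}\log\dfrac1\Delta,&\nu=2.\end{cases}\tag{3.2}$$

*In each case $M_\gamma/M_{\rm cvx}\to1$.*

3.2. *Comparison with the LASSO.*

THEOREM 3.2. *Suppose that $\sigma_0^2=\mathbb EW^2<\infty$.*

(i) *If $t^4\mathbb P(|W|>t)/\log t\to K\in[0,\infty]$, then*

$$M_{\rm LAD}-M_{\rm LASSO}\to\delta_c\Big(\frac{\sigma_0^2}{\alpha_c^2}-\frac K{8\sigma_0^2}\Big).$$

(ii) *If $\gamma>0$ and $t^3\mathbb P(|W|>t)\to K_3\in[0,\infty]$, then*

$$M_\gamma-M_{\rm LASSO}\to-\delta_c\Big(\frac{2K_3}\gamma+\frac{\alpha_c^2K_3^2}{\gamma^2\sigma_0^2}\Big).$$

(iii) *If $\mathbb P(|W|>t)\sim Ct^{-\nu}$ with $C>0$ and $2<\nu<4$, then*

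$$M_{\rm LASSO}-M_{\rm LAD}\sim\frac{2C\delta_c}{\nu-2}\,\Delta^{\nu/2-2}\Big(\nu\sigma_0^2\log\frac1\Delta\Big)^{1-\nu/2},$$

*and $M_\gamma-M_{\rm LAD}\to\infty$ for every $\gamma>0$.*

Part (i) with $K=0$ proves that the LASSO is ahead near the boundary under Laplace errors, as observed in [13]. It also gives the tail, including the constant, at which this advantage disappears.

3.3. *Cost of using the LASSO threshold.* The gap found in Corollary 2.1 becomes unbounded near the boundary. For Huber's loss, using $\alpha_c$ can even change the critical exponent.

PROPOSITION 3.1. *Let $\widetilde M=\delta\sigma^2$, where $(\sigma,c)$ solves the first two equations of (2.8) with $\alpha=\alpha_c$.*

(i) *If $\gamma=0$ and $W\sim N(0,\sigma_0^2)$, then $\widetilde M-M_{\rm LAD}\sim\delta_c\sigma_0^2/\{\Delta\log(1/\Delta)\}$.*

(ii) *If $\gamma>0$ and $\mathbb P(|W|>t)\sim Ct^{-\nu}$ with $C>0$ and $1<\nu<2$, then $\liminf\Delta^{3-\nu}\widetilde M>0$. Here $3-\nu>2/\nu$.*

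3.4. *Technical novelties.* Soft thresholding has its largest risk at infinite signals, but this alone does not identify the worst signal for a robust loss. At fixed $\lambda$, a weaker signal also changes $\alpha$ and the clipping level $c$, and it can make the score less efficient. We control both effects through the combination $I-2\omega$. Identity (2.1) bounds it over all signals, and a hazard rate inequality makes it monotone in $c$ for all error laws.

Near the boundary, the same identity turns the variance of the score into the risk of estimating the *error* $W/\sigma$ by soft thresholding. The lower bound over losses is then a constrained risk inequality in the spirit of Brown and Low [4]. Monotonicity of the score extends this inequality to arbitrarily large errors.

## 4. Examples.

The table lists the limits given by Theorem 3.2, with $\gamma>0$ fixed.

| Errors | $M_{\rm LAD}-M_{\rm LASSO}$ | $M_\gamma-M_{\rm LASSO}$ | Rank of LAD |
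|---|---|---|---|
| Normal, Laplace, finite normal mixture | $\delta_c\sigma_0^2/\alpha_c^2$ | $0$ | last |
| Student, $\nu\ge4$ | $\delta_c\sigma_0^2/\alpha_c^2$ | $0$ | last |
| Student, $3<\nu<4$ | $-\infty$ | $0$ | first |
| Student, $\nu=3$ | $-\infty$ | finite and negative | first |
| Student, $2<\nu<3$ | $-\infty$ | $-\infty$ | first |

For standard Cauchy errors, Corollary 3.1 shows that $M_{\rm LAD}$, $M_\gamma$ and $M_{\rm cvx}$ are all asymptotic to $32\delta_c\log(1/\Delta)/(\pi\Delta)^2$.

## 5. Discussion.

Although the three methods share a phase boundary, the error tail determines both the rate of divergence and their ranking. The usual preference for least squares at small $\delta$ is justified when the errors have four moments, and its advantage over LAD at the boundary is then only an additive constant.

Our limits take $n\to\infty$ first and $\Delta\downarrow0$ second, so they do not describe the finite-sample transition window. The lower bound concerns even convex Lipschitz losses with the $l_1$ penalty. The comparison with Huber's loss holds $\gamma$ fixed, so it is consistent with the remark in [13] that a tuned Huber loss can match both other methods.

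## APPENDIX A: PROOF OF THEOREM 2.1

LEMMA A.1. *For fixed $\sigma$, the function $I-2\omega$ is strictly decreasing in $c$.*

PROOF. Let $S(y)=\mathbb P(|Y|>y)$ and $h=-S'/S$. The function $e^{y^2/2}S(y)$ is a positive mixture of the Laplace transforms

$$e^{y^2/2}\Phi(\mu-y)=\int_0^\infty e^{-y(z-\mu)}\phi(z-\mu)\,dz,$$

so it is log-convex. Thus $y-h(y)$ is nondecreasing, and $h(y)\ge h(c)-c$ on $[0,c]$. Since $S$ decreases,

$$P=\int_0^chS\ge\{h(c)-c\}\int_0^cS,\qquad c^2S(c)\le Q=\int_0^c2yS(y)\,dy\le c\int_0^cS.$$

With $L=P/Q$, it follows that $h(c)/c\le L+1$ and $P/\{c^2S(c)\}\ge L$. Now $P'=hS$, $Q'=2cS$ and $k'=(1-k)/c$. Therefore

$$\frac{(I-2\omega)'}{2cS}=(L-k)\frac hc-L^2-\frac{(1-k)P}{c^2S}\le(L-k)_+(L+1)-L(L+1-k).$$

The right side equals $-k$ if $L>k$, and it is also negative if $L\le k$. □

LEMMA A.2. *Fix $\rho\in\mathcal L$ and $\lambda>0$ with $M_\rho(\lambda)<\infty$. Let $B_j$ equal $j$ with probability $\epsilon$ and $0$ otherwise, and index solutions of (2.5) by $j$. Every subsequence has a further subsequence along which*

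$$\alpha_j\to\alpha\in[0,\infty),\qquad\delta\omega_j\to d(\alpha),\qquad\delta\sigma_j^2/\tau_j^2\to m(\alpha).$$

PROOF. Stein's identity gives $\sigma\omega=\mathbb E\{Z\psi_a(W+\sigma Z)\}\le\tau\omega$, so $\sigma_j\le\tau_j$. By (2.3),

$$\delta\sigma_j^2\ge\epsilon\Phi(-1)\min\{j,\tau_j(1+\alpha_j)\}^2.$$

Since $\sigma_j$ is bounded, $\tau_j(1+\alpha_j)=O(\sigma_j)$. Hence $\alpha_j$ and $\tau_j$ are bounded and $j/\tau_j\to\infty$. Now pass to the limit in (2.5). □

PROOF OF THEOREM 2.1. *Step 1: three monotone functions.* Fix $\lambda$ and put $N(b)=b\sqrt{m(\lambda/b)/\delta}$. Because

$$\delta N(b)^2=\epsilon\,\mathbb E(bZ-\lambda)^2+(1-\epsilon)\,\mathbb E(b|Z|-\lambda)_+^2,$$

$N$ is an $L^2$ norm of nonnegative convex functions of $b$, and so is convex. By (2.4), $N'(b)=d(\alpha)/\sqrt{\delta m(\alpha)}$ at $\alpha=\lambda/b$.

Fix $\sigma$ and let $c$ increase from $\gamma/\sigma$ to $\infty$. Then $b$ decreases to $0$, so $\alpha=\lambda/b$ increases to $\infty$. Also $\omega$ increases from $0$ to $1$, and $k\sqrt Q=\omega/\sqrt I$ increases from $0$. Consequently

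$$f_1=\delta\omega-d(\alpha),\qquad f_2=\frac{\omega}{\sqrt I}-N'(b)$$

are strictly increasing in $c$, with unique zeros $c_1$ and $c_2$. By (2.1),

$$m(\alpha)-2d(\alpha)=\epsilon\alpha^2+(1-\epsilon)\mathbb E\min(Z^2,\alpha^2)-1,$$

which increases in $\alpha$. Lemma A.1 then shows that

$$f_3=\delta(I-2\omega)-\{m(\alpha)-2d(\alpha)\}$$

is strictly decreasing in $c$.

Let $G(\sigma)$ be the value of $b\sqrt I-N(b)$ at $c_2$. At that point $\delta\omega/d=\sqrt{\delta I/m}$. So $G(\sigma)$ has the sign of $f_1(c_2)$, which is the sign of $c_2-c_1$, and hence of $-f_2(c_1)$. At $c_1$ we have $f_2=d/(\delta\sqrt I)-d/\sqrt{\delta m}$ and $f_3=\delta I-m$. Therefore

$$\operatorname{sign}G(\sigma)=\operatorname{sign}f_3(c_1).\tag{A.1}$$

*Step 2: $G$ is strictly increasing.* This is a form of the convexity of the scalar problem in [15], and we verify it directly. At $(\sigma,c_2)$, let $\zeta=\psi_a(W+\sigma Z)/a$. Then

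$$\zeta\in\partial\rho_\gamma(W+\sigma Z-a\zeta),\qquad\mathbb E\zeta^2=b^2,\qquad\mathbb EZ\zeta=b\sqrt I,\qquad ab=\sigma N'(b).$$

Use tildes for the same quantities at $\tilde\sigma\ne\sigma$. Given $W\neq0$, the variables $\zeta$ and $\tilde\zeta$ are continuous functions of $Z$ with different zeros. They are not proportional, so $\mathbb E\zeta\tilde\zeta<b\tilde b$. Monotonicity of $\partial\rho_\gamma$ and convexity of $N$ give

$$\begin{aligned}(\sigma-\tilde\sigma)\,\mathbb EZ(\zeta-\tilde\zeta)&\ge\mathbb E(\zeta-\tilde\zeta)(a\zeta-\tilde a\tilde\zeta)\\&>(b-\tilde b)\{\sigma N'(b)-\tilde\sigma N'(\tilde b)\}\\&\ge(\sigma-\tilde\sigma)\{N(b)-N(\tilde b)\}.\end{aligned}$$

This says that $(\sigma-\tilde\sigma)\{G(\sigma)-G(\tilde\sigma)\}>0$.

*Step 3: part (i).* Let $(\sigma,c)$ solve (2.6) for any allowed signal. The law of $B$ has mass at least $1-\epsilon$ at zero. Since $q\le1$ and $r-2q\le\alpha^2-1$, we get $f_1(c)\le0$ and $f_3(c)\le0$. Thus $c\le c_1$ and $f_3(c_1)\le0$, so $G(\sigma)\le0$ by (A.1).

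If $(\sigma_*,c_*)$ is feasible and $\lambda=\alpha_*b_*$, then $c_*$ is the zero of $f_1$ at $\sigma_*$, and $f_3\ge0$ there. Hence $G(\sigma_*)\ge0$. Step 2 gives $\sigma\le\sigma_*$.

*Step 4: part (ii).* A solution of (2.8) gives $M_\gamma(\lambda)\le\delta\sigma^2$ by (i). It also satisfies $G(\sigma)=0$, so $\sigma$ is unique.

Conversely, let $M_\gamma(\lambda)<\infty$ and apply Lemma A.2. Since $b_j\le1$, the limit $\alpha$ is at least $\lambda$. Hence $a_j/\sigma_j=\omega_j/(b_j\sqrt{I_j})$ has a finite positive limit. If $\sigma_j\to0$ along a subsequence, then $a_j\to0$ and

$$\omega_j=\frac{a_j}{a_j+\gamma}\,\mathbb P(|W+\sigma_jZ|\le a_j+\gamma)\to0,$$

contradicting $d(\alpha)\geq\epsilon$. So every limit point of $(\sigma_j,c_j,\alpha_j)$ solves (2.8), and it satisfies $\delta\sigma^2\le M_\gamma(\lambda)$.

*Step 5: part (iii).* The formula follows from (i) and (ii). For finiteness, take $\alpha=\alpha_c$, choose $c$ so that $\delta\omega=\delta_c$, and let $\sigma\to\infty$. In the limit $Y=Z$, $k=1$ and

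$$P-Q=2c\{\phi(c)-c\Phi(-c)\}>0.\tag{A.2}$$

Thus $\delta I>\delta\omega=m(\alpha_c)$ for large $\sigma$. □

PROOF OF COROLLARY 2.1. With $x=c/\sqrt{1+\sigma_0^2/\sigma^2}$, we have $\omega=2\Phi(x)-1$ and $1/I=(1+\sigma_0^2/\sigma^2)F(x)$. Solving (2.8) gives (2.9), and $\alpha_c$ is an interior point of the range by (A.2). Moreover,

$$F'(x)=-\frac{4\{\phi(x)-x\Phi(-x)\}\{2\Phi(x)-1-2x\phi(x)\}}{\{2\Phi(x)-1\}^3}<0.$$

Since $dx_\alpha/d\alpha<0$ and $m'(\alpha_c)=0$, the product $F(x_\alpha)m(\alpha)$ has a positive derivative at $\alpha_c$. □

## APPENDIX B: PROOF OF THEOREM 3.1

We first rewrite feasibility near the boundary. Put

$$S=1-P,\qquad R=\mathbb Er(c,W/\sigma),\qquad g=\frac\gamma{c\sigma},\qquad u=1-\omega=g+S-gS.$$

By (2.1), $Q=1+R-2S$, and so

$$\frac1I-1=\frac{R-S^2}{(1-S)^2}.\tag{B.1}$$

By (2.4), $d'(\alpha_c)=-\alpha_c\delta_c$ and $m''(\alpha_c)=2\delta_c$. For small $u$ and $\Delta$, the equation $\delta\omega=d(\alpha)$ therefore has the solution $\alpha=\alpha_c+(u-\Delta)/\alpha_c+O(u^2+\Delta^2)$. The pair $(\sigma,c)$ is then feasible if and only if

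$$\frac{R-S^2}{(1-S)^2}\le\Lambda,\qquad\Lambda:=\frac\delta{m(\alpha)}-1=\Delta-\frac{(u-\Delta)^2}{\alpha_c^2}+O(u^3+\Delta^3).\tag{B.2}$$

LEMMA B.1. *Let $\psi$ be odd and nondecreasing, and let $e(\mu)=\mathbb E\{\psi(\mu+Z)-Z\}^2$. If $e(\mu_0)\le2\Delta$ for some $\mu_0$, then*

$$e(\mu)\ge\{1-o(1)\}\min(\mu^2,\ell^2)\qquad\text{for all }\mu,$$

*where $o(1)$ depends only on $\Delta$.*

PROOF. Put $\chi(y)=y-\psi(y)$, so that $e(\mu)=\mathbb E\{\chi(\mu+Z)-\mu\}^2$. The function $e$ is even, so take $\mu,\mu_0\ge0$.

For $\mu\ge1$, the sign of $\psi$ gives $e(\mu)\ge\mathbb E(Z^2;-1\le Z\le0)$. Hence $\mu_0<1$ for small $\Delta$. Averaging $e(\mu_0)$ and $e(-\mu_0)$ yields

$$e(\mu_0)\ge\mu_0^2\int\min\{\phi(y-\mu_0),\phi(y+\mu_0)\}\,dy\ge2\Phi(-1)\mu_0^2.$$

Thus $\mathbb E\chi(\mu_0+Z)^2\le2e(\mu_0)+2\mu_0^2=O(\Delta)$. The left side equals $\exp(-\mu_0^2/2)\,\mathbb E\{\chi(Z)^2\cosh(\mu_0Z)\}$. So, for an absolute constant $C_0$,

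$$\mathbb E\chi(Z)^2\le C_0\Delta.\tag{B.3}$$

For $\mu\le\ell/2$, oddness and the Cauchy–Schwarz inequality give

$$|\mathbb E\chi(\mu+Z)|=\exp(-\mu^2/2)\,|\mathbb E\chi(Z)\sinh(\mu Z)|\le\sqrt{C_0\Delta\sinh(\mu^2)}\le\sqrt{C_0}\,\Delta^{1/4}\mu.$$

The squared bias is therefore at least $\{1-o(1)\}\mu^2$.

Now let $\mu>\ell/2$. If $\psi(y)<y-2$ for some $y\in[2,\ell-1]$, monotonicity gives $\chi>1$ on $[y-1,y]$. This contradicts (B.3), because $\phi(\ell-1)/\Delta\to\infty$. Hence $\psi(y)\ge\min(y,\ell-1)-2$ for all $y\ge0$. On the event $|Z|\le\sqrt\ell$, whose probability tends to one,

$$\psi(\mu+Z)-Z\ge\min(\mu,\ell)-3-\sqrt\ell=\{1-o(1)\}\min(\mu,\ell).\qquad\square$$

PROOF OF THEOREM 3.1. *Lower bound on the risk.* Take any $\rho\in\mathcal L$ and $\lambda$ with $M_\rho(\lambda)<\infty$. Since $m\ge\delta_c$, Lemma A.2 supplies a signal for which $\tau^2/\sigma^2\le1+\Delta+\Delta^2$. Set $\psi(y)=\psi_a(\sigma y)/(\sigma\omega)$. By Stein's identity and (2.5),

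$$\mathbb E\,e(W/\sigma)=\tau^2/\sigma^2-1\le\Delta+\Delta^2.$$

Lemma B.1 applies and gives $T(\sigma)\le\{1+o(1)\}\Delta$, uniformly in $\rho$ and $\lambda$. Since $\delta\sigma^2\le M_\rho(\lambda)$ and $T$ is continuous and decreasing,

$$T\big(\sqrt{M_{\rm cvx}/\delta}\big)\le\{1+o(1)\}\Delta.$$

*Upper bound on the risk.* Fix $\theta\in(0,1)$ and choose $\sigma$ with $T(\sigma)=(1-\theta)\Delta$. Since $T(\sigma)\ge\min(\sigma^{-2},\ell^2)\,\mathbb E\min(W^2,1)$, we have $\sigma^{-2}=O(\Delta)$. Uniformly over $|c-\ell|\le1/\ell$, it follows that $g=o(\sqrt\Delta)$ and

$$S\le\mathbb P(|Z|>0.9c)+\mathbb P(|W|/\sigma>0.1c)=O(\Delta^{0.8}).$$

By (2.3),

$$R\le r(c,0)+\{1+o(1)\}T(\sigma)=\{1-\theta+o(1)\}\Delta.$$

Thus $u=o(\sqrt\Delta)$ and $\Lambda\sim\Delta$, so all these pairs $(\sigma,c)$ are feasible by (B.2).

Their penalty levels $\alpha\sqrt Q/c=\{\alpha_c+o(\sqrt\Delta)\}/c$ depend continuously on $c$, so one of them equals $\alpha_c/\ell$. Theorem 2.1(i) gives $M_\gamma(\alpha_c/\ell)\le\delta\sigma^2$. Equivalently,

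$$T\big(\sqrt{M_\gamma(\alpha_c/\ell)/\delta}\big)\ge(1-\theta)\Delta.$$

Letting $\theta\downarrow0$ completes the proof. □

PROOF OF COROLLARY 3.1. Write $M=\delta\sigma^2$. Relation (3.1) forces $\sigma\to\infty$ and reads $\Delta\sigma^2\sim\mathbb E\min(W^2,t^2)$ with $t=\sigma\ell$. In the three cases, this expectation is asymptotic to $\sigma_0^2$, $2Ct^{2-\nu}/(2-\nu)$ and $2C\log t$, respectively. Solving for $\sigma^2$ gives the claims. □

## APPENDIX C: PROOFS OF THEOREM 3.2 AND PROPOSITION 3.1

PROOF OF THEOREM 3.2. *Step 1: reduction.* By Theorem 2.1(iii) and Corollary 3.1, it suffices to consider pairs with $\sigma^2\sim\sigma_0^2/\Delta$. We may also assume $c\to\infty$. Indeed, $I\le1$, so feasibility forces $\alpha\to\alpha_c$ and $\omega\to1$, while $\omega\le2\Phi(c)-1$. All estimates below hold along any such sequence of pairs.

With $x=\sigma_0^2/\sigma^2-\Delta$,

$$M_{\rm LASSO}-\delta\sigma^2=\frac{\delta\sigma^2x}\Delta=\{1+o(1)\}\,\delta_c\sigma_0^2\frac x{\Delta^2}.\tag{C.1}$$

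Our task is to find the supremum of $x$ over feasible pairs. Put $r_0=r(c,0)$ and

$$J=\int_0^\infty2y\,q(c,y)\,\mathbb P(|W|>\sigma y)\,dy.$$

By (2.2), $R=r_0+\sigma_0^2/\sigma^2-J$.

We claim that $S^2=o(r_0+J)$. With $\xi=|W|/\sigma$,

$$S\le q(c,1)+\mathbb E\{q(c,\xi);\xi>1\},$$

and $q(c,1)^2=o(r_0)$. A change of measure and the Cauchy–Schwarz inequality give $q(c,\mu)^2\le\exp\{(\mu-y)^2\}\,q(c,y)$. For $\mu>1$, this implies $q(c,\mu)^2\le3\int_{\mu-1}^\mu2y\,q(c,y)\,dy$. Hence

$$\big[\mathbb E\{q(c,\xi);\xi>1\}\big]^2\le3\,\mathbb P(\xi>1)\,J=o(J),$$

which proves the claim.

Since $u=g+O(S)$, condition (B.2) is now equivalent to $x\le\Gamma$, where

$$\begin{aligned}\Gamma&:=J-r_0+S^2+(1-S)^2\Lambda-\Delta\\&\phantom{:}=J-r_0-\frac{(g-\Delta)^2}{\alpha_c^2}+o(J+r_0+g^2+\Delta^2).\end{aligned}\tag{C.2}$$

*Step 2: the size of $J$.* Let $H(t)=\int_t^\infty2w\,\mathbb P(|W|>w)\,dw$. Let $H_*(t)$ be either $t^{2-\nu}$ with $2<\nu<4$, or $t^{-2}\log(2+t)$. If $H(t)/H_*(t)\to A<\infty$, we claim that

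$$J=\{A+o(1)\}\,\sigma^{-2}H_*(c\sigma)+o(r_0+\Delta^2).\tag{C.3}$$

Fix $\theta\in(0,1)$ and split the integral at $1/c$ and $(1-\theta)c$. The first piece is at most

$$q(c,1/c)\,\sigma_0^2/\sigma^2=O(c^2r_0\Delta)=o(r_0+\Delta^2),$$

since $c^2\sqrt{r_0}\to0$. We have $H=O(H_*)$ on $(0,\infty)$ and $H_*(\sigma/c)\le c^4H_*(c\sigma)$. The second piece is therefore at most

$$2\Phi(-\theta c)\,\sigma^{-2}H(\sigma/c)=o\{\sigma^{-2}H_*(c\sigma)\}.$$

The third piece lies between $\Phi(\theta c)\sigma^{-2}H((1+\theta)c\sigma)$ and $\sigma^{-2}H((1-\theta)c\sigma)$. Letting $\theta\downarrow0$ proves (C.3). If $A=\infty$, the last lower bound gives $\sigma^2J/H_*(c\sigma)\to\infty$.

*Step 3: part (i).* Here $g=0$, $H_*(t)=t^{-2}\log(2+t)$ and $A=K$. For $K<\infty$,

$$\frac\Gamma{\Delta^2}=\frac{K+o(1)}{\sigma_0^4}\,\frac{\log\sigma}{c^2}-\{1+o(1)\}\frac{r_0}{\Delta^2}-\frac1{\alpha_c^2}+o(1).$$

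If $c^2\le(8-\theta)\log\sigma$, then $r_0\ge\sigma^{-4+\theta/3}$ and $\Gamma/\Delta^2\to-\infty$. For larger $c$,

$$\frac\Gamma{\Delta^2}\le\frac K{(8-\theta)\sigma_0^4}-\frac1{\alpha_c^2}+o(1).$$

The choice $c^2=(8+\theta)\log\sigma$ makes $r_0=o(\Delta^2)$ and attains this expression with $8+\theta$ in place of $8-\theta$. So the supremum of the feasible values of $x/\Delta^2$ tends to $K/(8\sigma_0^4)-\alpha_c^{-2}$, and (C.1) gives (i).

If $K=\infty$, take $c^2=9\log\sigma$. Then $\Gamma/\Delta^2\to\infty$, so every fixed value of $x/\Delta^2$ is eventually feasible.

*Step 4: part (ii).* Take $H_*(t)=1/t$ and $A=2K_3$, and put $\kappa=K_3/(\gamma\sigma_0^2)$. For $K_3<\infty$,

$$\Gamma=2\kappa g\Delta-\frac{(g-\Delta)^2}{\alpha_c^2}-\{1+o(1)\}r_0+o(g^2+\Delta^2)\le\{2\kappa+\alpha_c^2\kappa^2+o(1)\}\Delta^2.$$

The bound is attained at $g=(1+\alpha_c^2\kappa)\Delta$. There $c$ is of order $\Delta^{-1/2}$, so $r_0=o(\Delta^2)$. If $K_3=\infty$, the choice $g=\Delta$ gives $\Gamma/\Delta^2\to\infty$. Now apply (C.1).

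*Step 5: part (iii).* Take $H_*(t)=t^{2-\nu}$ and $A=2C/(\nu-2)$. For LAD,

$$\Gamma=\{A+o(1)\}\sigma^{-\nu}c^{2-\nu}-\{1+o(1)\}r_0+O(\Delta^2).$$

This is negative if $c^2\le(2\nu-\theta)\log\sigma$. At $c^2=(2\nu+\theta)\log\sigma$, the last two terms are negligible. Since $c^{2-\nu}$ decreases, the supremum of the feasible $x$ is asymptotic to

$$x_0=A(\Delta/\sigma_0^2)^{\nu/2}\{\nu\log(1/\Delta)\}^{1-\nu/2}.$$

By (C.1), this proves the first assertion. For $\gamma>0$, (C.2) and (C.3) give, for some constant $C_1$,

$$\Gamma\le C_1(\Delta g^{\nu-2}+\Delta^2)-\frac{g^2}{2\alpha_c^2}.$$

The maximum of the right side over $g$ is $O(\Delta^{2/(4-\nu)}+\Delta^2)$. Both exponents exceed $\nu/2$, so this is $o(x_0)$. Since $x_0/\Delta^2\to\infty$, we conclude that $M_\gamma-M_{\rm LAD}\to\infty$. □

PROOF OF PROPOSITION 3.1. At $\alpha=\alpha_c$, we have $u=\Delta/(1+\Delta)$ and $1/I=1+\Delta$.

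(i) Let $z=x_{\alpha_c}$, so that $2\Phi(-z)=u$. Then $r(z,0)\sim2u/z^2\sim\Delta/\log(1/\Delta)$. Identity (B.1) with $Y=Z$ gives $F(z)-1\sim\Delta/\log(1/\Delta)$. Therefore

$$\frac{\sigma_0^2}{\sigma^2}=\frac{1+\Delta}{F(z)}-1=\Delta-\frac{\{1+o(1)\}\Delta}{\log(1/\Delta)}.$$

The claim follows from (C.1), because $M_{\rm LAD}-M_{\rm LASSO}$ is bounded by Theorem 3.2(i).

(ii) Since $\max(g,S)\le u\le\Delta$, we have $c\sigma\ge\gamma/\Delta$, and (B.1) gives $R\le2\Delta$. By (2.3),

$$2\Delta\sigma^2\ge\Phi(-1)\,\mathbb E\min(W^2,\gamma^2/\Delta^2).$$

The right side is of order $\Delta^{\nu-2}$. □

## APPENDIX D: PROOF OF PROPOSITION 2.1

*Existence.* For $\sigma,v>0$, put $a=v\sigma$, $\zeta=\psi_a(W+\sigma Z)/a$ and $b^2=\mathbb E\zeta^2$. Then $\omega=v\,\mathbb EZ\zeta\le v$. Set $\tau=ab/\omega\ge\sigma$ and $\alpha=\lambda/b$. We need a common zero of the continuous functions

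$$F_1=\delta\omega-\mathbb Eq(\alpha,B/\tau),\qquad F_2=\delta\sigma^2/\tau^2-\mathbb Er(\alpha,B/\tau).$$

(a) If $v\le v_0$, then $|\zeta|\ge\rho'(|W|)>0$ almost surely on $\{WZ\ge0,|Z|\ge v_0\}$. So $b$ and $\mathbb Eq$ are bounded below, uniformly in $\sigma$. In particular, $F_1<0$ at some small $v=v_-$, for every $\sigma$.

(b) Let $\sigma\to0$ along $\{F_1=0\}$. If $v$ stayed bounded, then $\zeta\to\rho'(W)$ and $\omega\to0$, contrary to (a). So $v\to\infty$. On $\{WZ\ge0\}$ we have $|v\zeta|\ge\min\{v\rho'(|W|/2),|W|/(2\sigma)\}$, whence $vb\to\infty$. Since $r\ge q^2$, the inequality $F_2\ge0$ would imply $vb=\omega\tau/\sigma\le\delta^{-1/2}$. Thus $F_2<0$ on $\{F_1=0\}$ at some small $\sigma=\sigma_-$.

(c) As $v\to\infty$, uniformly in $\sigma\ge\sigma_-$, we have $b\to0$, $\omega\to1$ and $\mathbb Eq\to0$. So $F_1>0$ at some large $v=v_+$.

(d) As $\sigma\to\infty$ with $v\in[v_-,v_+]$, the variable $v\zeta$ tends to $Z$ clipped to $[-v,v]$, and $B/\tau\to0$. By (A.2) and $q(\alpha,0)>r(\alpha,0)$, we get $F_2>F_1$ at some large $\sigma=\sigma_+$.

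For large $C_2$, the Poincaré–Miranda theorem applies on $[\sigma_-,\sigma_+]\times[v_-,v_+]$ to $F_1$ and $F_2+C_2(2\sigma-\sigma_--\sigma_+)|F_1|$. It gives the required zero.

*Convergence.* Write $\langle\mathbf u,\mathbf v\rangle=\mathbf u^T\mathbf v/n$ and $|\mathbf u|^2=\langle\mathbf u,\mathbf u\rangle$. In terms of $\mathbf h=\boldsymbol\beta_0-\boldsymbol\beta$, the centered objective is

$$\mathcal C(\mathbf h)=\frac1n\sum_i\{\rho(\varepsilon_i+\mathbf x_i^T\mathbf h)-\rho(\varepsilon_i)\}+\frac\lambda n\|\boldsymbol\beta_0-\mathbf h\|_1.$$

Let $\mathbf g,\mathbf g'$ be independent standard normal vectors and $\rho^*$ the convex conjugate of $\rho$. Define

$$\mathcal A(\mathbf h,\boldsymbol\zeta)=\langle\boldsymbol\zeta,\boldsymbol\varepsilon+|\mathbf h|\mathbf g\rangle+|\boldsymbol\zeta|\langle\mathbf g',\mathbf h\rangle-\frac1n\sum_i\{\rho^*(\zeta_i)+\rho(\varepsilon_i)\}+\frac\lambda n\|\boldsymbol\beta_0-\mathbf h\|_1.$$

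The Gaussian min–max theorem [16] gives, for compact $\mathcal S$,

$$\mathbb P\Big(\min_{\mathcal S}\mathcal C<t\Big)\le2\,\mathbb P\Big(\min_{\mathcal S}\sup_{\boldsymbol\zeta}\mathcal A\le t\Big).$$

The corresponding bound for upper tails holds when $\mathcal S$ is also convex. We apply the theorem conditionally on $(\boldsymbol\beta_0,\boldsymbol\varepsilon)$, on cubes of $\boldsymbol\zeta$ increasing to $(-1,1)^n$.

Given a solution of (2.5), put $b=\tau\omega/a$ and

$$\boldsymbol\zeta_*=\frac{\psi_a(\boldsymbol\varepsilon+\sigma\mathbf g)}a,\qquad\mathbf h_*=\boldsymbol\beta_0-\eta(\boldsymbol\beta_0+\tau\mathbf g';\alpha\tau),\qquad\mathbf s=\frac{\mathbf h_*+\tau\mathbf g'}{\alpha\tau}.$$

The law of large numbers gives

$$|\mathbf h_*|\to\sigma,\qquad|\boldsymbol\zeta_*|\to b,\qquad\langle\boldsymbol\zeta_*,\mathbf g\rangle\to b\sigma/\tau,\qquad\langle\mathbf g',\mathbf h_*\rangle\to-ab.$$

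It also gives a finite limit $\mathcal A_*$ for $\mathcal A(\mathbf h_*,\boldsymbol\zeta_*)$, because $|\zeta_{*i}\varepsilon_i-\rho^*(\zeta_{*i})-\rho(\varepsilon_i)|\le2(\sigma|g_i|+a)$.

Since $|\boldsymbol\zeta||\boldsymbol\zeta_*|\ge\langle\boldsymbol\zeta,\boldsymbol\zeta_*\rangle$ and $\zeta_{*i}\in\partial\rho(\varepsilon_i+\sigma g_i-a\zeta_{*i})$, we have $\sup_{\boldsymbol\zeta}\mathcal A(\mathbf h_*,\boldsymbol\zeta)\to\mathcal A_*$. On the other hand, uniformly for bounded $|\mathbf h|$,

$$\mathcal A(\mathbf h,\boldsymbol\zeta_*)=\mathcal A_*+\frac b\tau\{|\mathbf h_*||\mathbf h|-\langle\mathbf h_*,\mathbf h\rangle\}+\lambda D(\mathbf h)+o_P(1),$$

where $D(\mathbf h)=\|\boldsymbol\beta_0-\mathbf h\|_1/n-\langle\mathbf s,\boldsymbol\beta_0-\mathbf h\rangle$ is nonnegative and $2\sqrt{p/n}$-Lipschitz.

Let $\kappa=|\mathbf h|/|\mathbf h_*|$. The term in braces, multiplied by $2\kappa$, equals $|\mathbf h-\kappa\mathbf h_*|^2$. Also

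$$D(\kappa\mathbf h_*)\ge|1-\kappa|\,\frac1n\sum_j(1-|s_j|)|\beta_{0j}|,$$

and this average has a positive limit. Hence, for small $\theta>0$ and with probability tending to one, $\mathcal A(\mathbf h,\boldsymbol\zeta_*)$ exceeds $\mathcal A_*$ by a fixed amount on $\{|\mathbf h|\le\sigma-\theta\}\cup\{|\mathbf h|=\sigma+\theta\}$.

The same then holds for $\mathcal C$, whose minimum over $\{|\mathbf h|\le\sigma+\theta\}$ is at most $\mathcal A_*+o_P(1)$. By convexity, with probability tending to one, every minimizer satisfies $\big||\mathbf h|-\sigma\big|<\theta$. □

## REFERENCES

[1] BEAN, D., BICKEL, P. J., EL KAROUI, N. and YU, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci. USA* **110** 14563–14568.

[2] BELLEC, P. C. and KORIYAMA, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

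[3] BRADIC, J. (2016). Robustness in sparse high-dimensional linear models: Relative efficiency and robust approximate message passing. *Electron. J. Stat.* **10** 3894–3944.

[4] BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[5] CANDÈS, E. J. and TAO, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* **51** 4203–4215.

[6] DONOHO, D. L. and JOHNSTONE, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

[7] DONOHO, D. L., JOHNSTONE, I. M., MALEKI, A. and MONTANARI, A. (2011). Compressed sensing over $\ell_p$-balls: Minimax mean square error. arXiv:1103.1943.

[8] DONOHO, D. L., MALEKI, A. and MONTANARI, A. (2011). The noise-sensitivity phase transition in compressed sensing. *IEEE Trans. Inform. Theory* **57** 6920–6941.

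[9] DONOHO, D. L. and MONTANARI, A. (2016). High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166** 935–969.

[10] DONOHO, D. L. and TANNER, J. (2009). Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing. *Philos. Trans. R. Soc. Lond. Ser. A* **367** 4273–4293.

[11] EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

[12] GRIBONVAL, R., CEVHER, V. and DAVIES, M. E. (2012). Compressible distributions for high-dimensional statistics. *IEEE Trans. Inform. Theory* **58** 5016–5034.

[13] HUANG, H. (2020). Asymptotic risk and phase transition of $l_1$-penalized robust estimator. *Ann. Statist.* **48** 3090–3111.

[14] RAMEZANALI, M., MITRA, P. P. and SENGUPTA, A. M. (2015). Critical behavior and universality classes for an algorithmic phase transition in sparse reconstruction. arXiv:1509.08995.

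[15] THRAMPOULIDIS, C., ABBASI, E. and HASSIBI, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* **64** 5592–5628.

[16] THRAMPOULIDIS, C., OYMAK, S. and HASSIBI, B. (2015). Regularized linear regression: A precise analysis of the estimation error. In *Proceedings of the 28th Conference on Learning Theory* 1683–1709.
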